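\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qi}{\mathbb{Q}(i)}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Mult}{\mathsf{Mult}}
\newcommand{\Unit}{\mathsf{Unit}}
\newcommand{\Down}{\mathsf{Down}}

\begin{document}

\title{Supervisor Synthesis for Quantum Discrete Event Systems\\ Is Undecidable, Even Approximately}
\author{Claude}
\date{Autonomous unpublished manuscript}
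\maketitle

\noindent{\bf Abstract.}
Quantum discrete event systems (QDES) are modelled by one-way quantum finite automata together with classical states. We study their synthesis problem: how large an acceptance probability can a nonblocking supervisor guarantee? Our plants are fully observed, evolve unitarily, and have Gaussian rational entries. They may have any finite number of classical states and events, and their cut-points need not be isolated. We prove that, with three quantum basis states, no algorithm distinguishes optimal value $1$ from optimal value $0$. With seven, no algorithm distinguishes plants on which a finite-state supervisor achieves probability exactly $1$ from plants on which every supervisor has value $0$. With five, there is a single plant whose optimal value is an uncomputable number. For one qubit, it is undecidable whether the optimal value is $1$, and whether a finite-state supervisor of positive value exists. The main tool is an amplification theorem, in which uncontrollable events use one extra basis state to turn any loss, however small, into a total loss. In contrast, the optimal value is a computable algebraic number if no closed walk of the plant contains both controllable and uncontrollable events. In particular, a given finite-state supervisor can always be evaluated exactly.

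\section{Introduction}

A discrete event system (DES) changes its state when events occur, and a supervisor restricts its behaviour by disabling some of the controllable events \cite{RW87,CL08}. The theory rests on two results. The first is a test of whether a given specification can be realized. The second is synthesis: when the specification cannot be realized, one computes its largest controllable part, and from it a nonblocking supervisor \cite{WR87}. Most specifications fail the test, so applications depend on the second result.

Qiu \cite{Qiu21} introduced \emph{quantum DES} (QDES), motivated by the succinctness of quantum finite automata \cite{AF98}. His model is the \emph{one-way quantum finite automaton together with classical states} (1QFAC) of \cite{QLMS15}. He proved controllability theorems, including a nonblocking one, and gave a polynomial-time controllability test for specifications whose prefix closure is generated by a 1QFAC. This is a quantum counterpart of the first result. The goal of the present paper is to determine whether the second has one too.

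We associate with a plant $\M$ its \emph{value} $\val(\M)$. This is the supremum of the cut-points $\lambda$ for which a supervisor can keep the system nonblocking, when the marked strings are those accepted with probability greater than $\lambda$. In the terms of \cite{Qiu21}, it is the height of the supremal controllable quantum sublanguage (Proposition \ref{prop:graded}).

There is good reason to expect the value to be computable. Unitary matrices preserve distances, so the value is a Lipschitz function of the initial vector, and information stored in the low-order digits of an amplitude has almost no effect on any later measurement. For measure-once automata \cite{MC00}, Blondel, Jeandel, Koiran and Portier \cite{BJKP05} showed that it is undecidable whether a threshold is attained, but decidable whether it is exceeded. The optimal acceptance probability can even be computed exactly \cite{DJK05}, and the method extends to certain language constraints on the input \cite{BCD13}. This is an algorithmic advantage over probabilistic automata, whose optimum cannot be approximated \cite{CL89,MHC03}.

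We show that supervision removes this advantage. Call the number of quantum basis states the \emph{dimension}. Throughout, all entries lie in $\Qi$, the supervisor observes every event, and the numbers of classical states and events are finite but not fixed. Cut-points are not assumed to be isolated.
\begin{enumerate}
\item In dimension $3$, it is undecidable whether the value is $0$ or $1$, given that it is one of the two (Theorem \ref{thm:low}). So it cannot be approximated within any additive error below $1/2$.
\item In dimension $7$, the plants with a finite-state supervisor of value $1$ are recursively inseparable from the plants of value $0$ (Theorem \ref{thm:insep}). So synthesis is undecidable for every fixed cut-point in $(0,1)$ and every class of supervisors containing the finite-state ones.
\item In dimension $5$, there is a plant whose value is uncomputable (Theorem \ref{thm:real}).
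\item In dimension $2$, it is undecidable whether the value is $1$ (Theorem \ref{thm:low}). It is also undecidable whether a finite-state supervisor of positive value exists, and no computable function bounds the size of the smallest one (Theorem \ref{thm:qubit}, Corollary \ref{cor:size}).
\item In every dimension, the value can be computed exactly if no closed walk of the plant mixes controllable and uncontrollable events (Theorem \ref{thm:dec}).
\end{enumerate}

Earlier undecidability results for related models concern exact conditions, or use dynamics of another kind. Besides \cite{BJKP05}, the first group includes subspace reachability properties of quantum automata \cite{LY14}, emptiness of alternating quantum automata \cite{DHRSY19}, and games on words and matrices with an exact target \cite{HHNP14}. In the second group, the gap results \cite{CL89,MHC03} use stochastic matrices, and the uncomputability of approximate quantum control in \cite{BP20} uses infinite-dimensional modes and an unbounded observable. We are not aware of an earlier undecidability result with a constant gap for unitary automata.

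The main new step is Theorem \ref{thm:amp}. The environment knows the quantum state, because the past events determine it. It can therefore imitate a measurement by rotating the rejected component onto one spare basis vector. The same vector can be used again and again, so losses accumulate although the dynamics is reversible. Amplification by repetition is familiar from probabilistic automata \cite{CL89}. We also borrow, from weighted timed games \cite{BBR05,BJM15}, the idea of storing two counters in one real number and letting an opponent challenge each step.

The paper is organized as follows. Section \ref{sec:qfa} recalls 1QFAC and two facts about unitary groups. Section \ref{sec:qdes} formulates the synthesis problem. Section \ref{sec:control} proves the amplification theorem and the undecidability results. Section \ref{sec:dec} treats the decidable case, and Section \ref{sec:end} concludes.

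\section{One-way Quantum Finite Automata (1QFA)}\label{sec:qfa}

\subsection{Notation}

Vectors are columns, $\dagger$ is the conjugate transpose, and all projectors are orthogonal. For a subspace $W\subseteq\C^n$, $U(W)$ is the group of unitary matrices that fix $W^\perp$ pointwise. We use repeatedly that a nonempty closed subsemigroup of a compact group is a group. Put $\zeta=(3+4i)/5$. This number has modulus $1$ and is not a root of unity, since the only roots of unity in $\Qi$ are $\pm1,\pm i$.

A unit vector $(\alpha_1,\alpha_2)^T\in\C^2$ has the \emph{Bloch vector} $(X,Y,Z)$, where $X+iY=2\overline{\alpha_1}\alpha_2$ and $Z=|\alpha_1|^2-|\alpha_2|^2$. It lies on the unit sphere and determines the vector up to a phase. Unitary matrices act on Bloch vectors as rotations. If $\nu\in\mathbb{Q}^3$ is a unit vector, the rank-one projector $P_\nu$ with Bloch vector $\nu$ has entries in $\Qi$. The matrix
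\[
R_\nu=P_\nu+\zeta(I-P_\nu)
\]
acts as a rotation of infinite order about $\nu$, so its powers approximate every rotation about $\nu$.

\subsection{Definition of 1QFAC}

A 1QFAC \cite{QLMS15} is a tuple $\M=(S,Q,\Sigma,s_0,\psi_0,\delta,\mathbb{U},\mathcal{P})$. Here $S$ is a finite set of classical states, $Q$ is a basis of $\C^n$, and $\Sigma$ is a finite set of events. A \emph{configuration} is a pair $(s,\psi)$ with $s\in S$ and $\psi\in\C^n$ a unit vector; the initial one is $(s_0,\psi_0)$. The event $\sigma$ takes $(s,\psi)$ to $(\delta(s,\sigma),U_{s\sigma}\psi)$, where $U_{s\sigma}\in\mathbb{U}$ is unitary. The family $\mathcal{P}$ gives an accepting projector $P_s$ for each $s$, and $(s,\psi)$ is accepted with probability $\|P_s\psi\|^2$.

As usual for DES, we let $\delta$ be partial. Adding a rejecting sink makes it total. The set $F$ of strings on which $\delta$ is defined is the \emph{feasible language}. For $x\in F$, let $(\mu(x),\psi(x))$ be the configuration reached, and put
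\[
L_\M(x)=\|P_{\mu(x)}\psi(x)\|^2 .
\]
For $x\notin F$ put $L_\M(x)=0$. We call $n$ the \emph{dimension}. The entries of $\psi_0$, of the $U_{s\sigma}$ and of the $P_s$ always lie in $\Qi$.

We describe $\M$ as a directed graph on $S$ whose edges are labelled by unitary matrices. In constructions, every new edge has its own event name, and its label is $I$ unless another is given.

\subsection{Closures of products of unitary matrices}

\begin{lemma}\label{lem:gen}
Let $W\subseteq\C^n$ be spanned by given vectors over $\Qi$. One can compute a finite set $\Gamma(W)\subset U(W)$ of matrices over $\Qi$ whose finite products are dense in $U(W)$.
\end{lemma}

\begin{proof}
Compute an orthogonal basis $w_1,\dots,w_k$ of $W$ over $\Qi$. Take the matrices $I+(\zeta-1)ww^\dagger/(w^\dagger w)$, where $w$ is some $w_j$ or some $w_j+w_l$ with $j<l$. The closure of their products is a compact Lie group whose Lie algebra contains $iww^\dagger$ for each such $w$. The algebra thus contains $iw_jw_j^\dagger$ and $i(w_jw_l^\dagger+w_lw_j^\dagger)$. It also contains their commutator, a nonzero real multiple of $w_jw_l^\dagger-w_lw_j^\dagger$. These matrices span the Lie algebra of the connected group $U(W)$.
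\end{proof}

The following result is used only in Section \ref{sec:dec}.

\medskip
\noindent{\bf Fact 1} \cite{BJKP05,DJK05}. The Euclidean closure of the group generated by finitely many rational orthogonal matrices is a real algebraic set, and defining polynomials can be computed from the generators.
\medskip

Separating real and imaginary parts gives the same statement for unitary matrices over $\Qi$. The next lemma is a standard consequence; compare \cite{BCD13}.

\begin{lemma}\label{lem:closure}
Consider a finite directed graph with edges labelled by unitary matrices over $\Qi$, and two vertices $u,u'$. The closure of the set of products along walks from $u$ to $u'$ is semialgebraic, and a defining formula can be computed.
\end{lemma}

\begin{proof}
The closure $G_u$ of the products along closed walks at $u$ is a group. For each $w$ in the strongly connected component of $u$, fix the product $A_w$ of a walk from $u$ to $w$ and the product $B_w$ of a walk back, with $A_u=B_u=I$. The product along a closed walk at $u$ is a product of factors
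\[
A_{w'}^{-1}UA_w=(B_{w'}A_{w'})^{-1}(B_{w'}UA_w),
\]
one for each edge $w\to w'$ with label $U$. So $G_u$ is the closure of the group generated by the finitely many matrices $B_wA_w$ and $B_{w'}UA_w$, and Fact 1 applies. Every walk is a simple path with closed walks inserted at its vertices. The required closure is therefore a finite union of compact sets $G_{u_k}U_kG_{u_{k-1}}\cdots U_1G_{u_0}$, one for each simple path from $u$ to $u'$.
\end{proof}

\section{Quantum Discrete Event Systems}\label{sec:qdes}

\subsection{Supervisors and their values}

A \emph{plant} is a 1QFAC with a partition $\Sigma=\Sigma_c\cup\Sigma_{uc}$ into controllable and uncontrollable events. After each string, a supervisor may disable any controllable events. The possible behaviours under supervision are exactly the following languages \cite{RW87}.

\begin{definition}
A \emph{closed loop} is a nonempty prefix-closed language $T\subseteq F$ with $T\Sigma_{uc}\cap F\subseteq T$. A supervisor is \emph{finite-state} if its closed loop is regular. Its \emph{size} is then the least number of states of a deterministic automaton for the closed loop.
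\end{definition}

Given $\lambda\in[0,1)$, mark the strings $x$ with $L_\M(x)>\lambda$. A closed loop $T$ is \emph{nonblocking at $\lambda$} if every string of $T$ extends to a marked string of $T$.

\begin{definition}
The \emph{value} of a closed loop $T$, or of a supervisor producing it, and the value of the plant are
\[
\val(T)=\inf_{x\in T}\ \sup_{y:\,xy\in T}L_\M(xy),\qquad \val(\M)=\sup_T\val(T).
\]
We write $v(s,\psi)$ for the value of the plant started in $(s,\psi)$. A configuration is \emph{perfect} if $v(s,\psi)=1$.
\end{definition}

If $\val(T)>\lambda$, then $T$ is nonblocking at $\lambda$. If $T$ is nonblocking at $\lambda$, then $\val(T)\ge\lambda$.

\begin{lemma}\label{lem:basic}
{\rm(a)} $|v(s,\psi)-v(s,\psi')|\le2\|\psi-\psi'\|$, and $v(s,\psi)$ does not depend on the phase of $\psi$.

{\rm(b)} If $T$ is a closed loop and $x\in T$, then $v(\mu(x),\psi(x))\ge\val(T)$.
\end{lemma}

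\begin{proof}
The set of closed loops does not depend on the initial vector. Every acceptance probability satisfies both assertions of (a), and these pass to suprema and infima. For (b), the language $\{y:xy\in T\}$ is a closed loop from $(\mu(x),\psi(x))$, and its value is at least $\val(T)$.
\end{proof}

\subsection{Relation to the quantum controllability condition}

In \cite{Qiu21}, a quantum language is a function $\K:\Sigma^*\to[0,1]$, with prefix closure $pr(\K)(x)=\sup_y\K(xy)$. The indicator function $1_F$ is generated by a deterministic automaton, which is a special 1QFAC. With $1_F$ as the uncontrolled behaviour, the controllability condition of \cite{Qiu21} reads
\begin{equation}\label{eq:cc}
\min\{pr(\K)(x),1_F(x\sigma)\}\le pr(\K)(x\sigma)\qquad(x\in\Sigma^*,\ \sigma\in\Sigma_{uc}).
\end{equation}
Regard $L_\M$ as the specification. Synthesis then asks for the supremum $\K^\uparrow$ of all $\K\le L_\M$ that satisfy \eqref{eq:cc}.

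\begin{proposition}\label{prop:graded}
$\sup_x\K^\uparrow(x)=\val(\M)$.
\end{proposition}

\begin{proof}
Let $\K\le L_\M$ satisfy \eqref{eq:cc}, and let $0\le\lambda<\sup_x\K(x)$. Then $\{x:pr(\K)(x)>\lambda\}$ is a closed loop that is nonblocking at $\lambda$, so $\val(\M)\ge\lambda$. Conversely, let $0\le\lambda<\val(T)$. Define $\K$ to be $\lambda$ on the marked strings of $T$ and $0$ elsewhere. Then $\K\le L_\M$ and $pr(\K)=\lambda1_T$, so \eqref{eq:cc} holds and $\sup_x\K(x)=\lambda$.
\end{proof}

Thus our results also apply to the graded formulation of \cite{Qiu21}, even when the uncontrolled behaviour is classical and only the specification is quantum.

\section{Supervisory Control of QDES}\label{sec:control}

\subsection{An amplification theorem}

The following theorem makes perfection a hard constraint, at the cost of one dimension.

\begin{theorem}\label{thm:amp}
Let $\M$ be a plant of dimension $n$, let $\Pi$ be a projector on $\C^n$ with entries in $\Qi$, and let $\Phi=\{\varphi:v(s_0,\varphi)=1\}$. One can construct a plant $\M^\Pi$ of dimension $n+1$ with
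\[
\val(\M^\Pi)=\max_{\varphi\in\Phi}\|\Pi\varphi\|^2,
\]
where the maximum is $0$ if $\Phi$ is empty. If $\Pi\psi_0=\psi_0$ and $\M$ has a finite closed loop of value $1$, then $\M^\Pi$ has a finite-state supervisor of value $1$.
\end{theorem}

\begin{proof}
The set $\Phi$ is compact by Lemma \ref{lem:basic}. Denote the maximum by $\tau$.

\emph{Construction.} The space is $\C^n\oplus\C e_*$. Extend the unitary matrices of $\M$ so that they fix $e_*$, and extend $\Pi$ and the $P_s$ so that they annihilate $e_*$. The classical states are those of $S$, a state $\ell_s$ for each $s\in S$, and three states $r,h,f$.
\begin{itemize}
\item At $r$ there are controllable loops labelled by $\Gamma(\C^n)$ and by the inverses of the unitary matrices of $\M$. There is also a controllable edge to $h$.
\item At $h$ there are two uncontrollable edges: \emph{stop}, to $f$, and \emph{start}, to $s_0$.
\item At $s\in S$ there are the edges of $\M$, and a controllable edge \emph{submit} to $\ell_s$.
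\item At $\ell_s$ there are uncontrollable loops labelled by $\Gamma(\ker P_s)$, and an uncontrollable edge to $r$. Note that $e_*\in\ker P_s$.
\item The state $f$ has no outgoing edge.
\end{itemize}
In $\M^\Pi$, the accepting projector is $\Pi$ at $f$ and $0$ at all other states; $P_s$ continues to denote the projector of $\M$. The initial configuration is $(r,\psi_0)$.

\emph{Upper bound.} Suppose that a closed loop $T$ has value $c>\tau$. Since $c>0$, every string of $T$ extends in $T$ to one that ends at $f$. In particular, the set $H$ of strings of $T$ ending at $h$ is nonempty.

For $x\in H$, write the component of $\psi(x)$ in $\C^n$ as $a(x)\varphi(x)$, with $a(x)\ge0$ and $\varphi(x)$ a unit vector. The stop edge cannot be disabled and has no continuation, so
\[
a(x)^2\,\|\Pi\varphi(x)\|^2\ge c .
\]
Hence $a(x)\ge\sqrt c$, and $\varphi(x)$ lies in the compact set of unit vectors $\varphi$ with $\|\Pi\varphi\|^2\ge c$. This set is disjoint from $\Phi$. By continuity there is $\lambda<1$ such that $v(s_0,\varphi(x))<\lambda$ for all $x\in H$.

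Fix $x\in H$ and $\eta>0$, and let $x'\in T$ be $x$ followed by the start edge. Let $T'$ be the set of strings $y$ over the original alphabet with $x'y\in T$. It is a closed loop of $\M$, so its value from $(s_0,\varphi(x))$ is less than $\lambda$. Thus there is $y\in T'$ such that $\M$, started in this configuration, accepts every extension $yz\in T'$ with probability less than $\lambda$.

The string $x'y$ extends in $T$ to $f$, and every route from $S$ to $f$ uses a submit edge. So for some $yz\in T'$, the string $x'yz$ followed by submit belongs to $T$. It reaches a configuration $(\ell_s,\chi)$ with
\[
\|P_s\chi\|\le\sqrt\lambda\,a(x).
\]
By Lemma \ref{lem:gen}, some word of uncontrollable loops at $\ell_s$ brings $\chi$ within distance $\eta$ of
\[
P_s\chi+\|(I-P_s)\chi\|\,e_* .
\]
Append this word and the uncontrollable edge to $r$, and continue in $T$ to the next visit of $h$. This gives a string $x''\in H$. The loops at $r$ preserve the norm of the component in $\C^n$, so
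\[
a(x'')\le\sqrt\lambda\,a(x)+\eta .
\]
Since $x$ and $\eta$ were arbitrary, $\inf_H a\le\sqrt\lambda\,\inf_H a$. This contradicts $\inf_H a\ge\sqrt c>0$.

\emph{Lower bound.} We may assume that some $\varphi\in\Phi$ attains $\tau$. Fix $0<\varepsilon<1$ and put $\varepsilon_k=\varepsilon2^{-k}$ for $k\ge1$. Choose closed loops $T_k$ of $\M$ whose values from $(s_0,\varphi)$ exceed $1-\varepsilon_k^2$.

The supervisor keeps a \emph{nominal} unit vector $\xi\in\C^n$, initially $\psi_0$. It applies the edge labels to $\xi$, except that it ignores the loops at the states $\ell_s$. In round $k$ it acts as follows.
\begin{itemize}
\item At $r$, it allows exactly one word of loops, chosen to bring $\xi$ within $\varepsilon_k$ of $\varphi$, and then the edge to $h$. It then replaces $\xi$ by $\varphi$.
\item After the start edge it follows $T_k$. It enables submit at $s$ exactly when $\|P_s\xi\|^2>1-\varepsilon_k^2$.
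\end{itemize}
By the choice of $T_k$, every string of the resulting closed loop extends to $f$.

Consider the distance between the true and the nominal vector. Applying the same unitary matrix to both does not change it. The replacement increases it by at most $\varepsilon_k$. A stay at $\ell_s$ applies to the true vector some $V\in U(\ker P_s)$, and increases the distance by at most
\[
\|V\xi-\xi\|\le2\|(I-P_s)\xi\|\le2\varepsilon_k .
\]
So the distance never exceeds $3\varepsilon$. At $f$ the nominal vector is $\varphi$, and the acceptance probability is at least $\tau-6\varepsilon$. Hence $\val(\M^\Pi)\ge\tau$.

\emph{The finite-state case.} Let $T_0$ be a finite closed loop of $\M$ of value $1$. Since $T_0$ is finite, each of its strings extends to one accepted with probability exactly $1$. The supervisor leaves $r$ at once at the beginning. In every round it follows $T_0$, and enables submit exactly after the strings $y$ with $L_\M(y)=1$. The loops at $\ell_s$ then fix the quantum state. At $r$ it undoes $y$ with the inverse matrices. So the state at $h$ is always $\psi_0$, and every string extends to $f$. The supervisor remembers only the classical state, a string $y\in T_0$, and its progress in undoing $y$. It is therefore finite-state, and has value $1$ because $\Pi\psi_0=\psi_0$.
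\end{proof}

\begin{corollary}\label{cor:amp}
From a plant $\M$ of dimension $n$ one can construct a plant $\M^+$ of dimension $n+1$ with
\[
\val(\M^+)=\begin{cases}1,&\text{if }\val(\M)=1,\\0,&\text{otherwise.}\end{cases}
\]
If $\M$ has a finite closed loop of value $1$, then $\M^+$ has a finite-state supervisor of value $1$.
\end{corollary}

\begin{proof}
Add to $\M$ a new initial state with projector $0$ and two uncontrollable edges. One leads to $s_0$. The other leads to a state with projector $\psi_0\psi_0^\dagger$ and no outgoing edge. The value at the new initial state with vector $\varphi$ is $\min\{v(s_0,\varphi),|\psi_0^\dagger\varphi|^2\}$. It equals $1$ exactly when $\val(\M)=1$ and $\varphi$ is $\psi_0$ up to a phase. A finite closed loop of value $1$ for $\M$ gives one for the new plant. Apply Theorem \ref{thm:amp} with $\Pi=I$.
\end{proof}

\subsection{Plants that enforce exact conditions}

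By Corollary \ref{cor:amp}, it remains to make the question $\val(\M)=1$ hard. We use plants built from four kinds of classical states.
\begin{itemize}
\item A \emph{test state} has no outgoing edge and an arbitrary projector.
\item A \emph{choice state} has one or more outgoing edges, all controllable.
\item A \emph{branch state} has one or more outgoing edges, all uncontrollable.
\item A \emph{steering state} $s$ has controllable loops and one further controllable edge, its \emph{exit}, labelled $I$. Let $G_s$ be the compact group obtained by closing the set of products of its loop labels.
\end{itemize}
All states other than test states have projector $0$. A \emph{check} is a test state, or a steering state whose exit leads to a test state.

\begin{definition}
A \emph{program} is a plant built from these four kinds of states in which every cycle, other than a loop at a steering state, contains a branch state with an edge to a check.
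\end{definition}

A \emph{move} from a choice or branch state follows one edge. A move from a steering state $s$ applies any element of $G_s$ and then follows the exit. A set $\mathcal Z$ of configurations is \emph{consistent} if each of its members satisfies the relevant condition below:
\begin{itemize}
\item at a test state, it is accepted with probability $1$;
\item at a branch state, every move leads into $\mathcal Z$;
\item at a choice or steering state, some move leads into $\mathcal Z$.
\end{itemize}

\begin{lemma}\label{lem:consistent}
In a program, the perfect configurations form the largest consistent set.
\end{lemma}

\begin{proof}
Take a perfect configuration. At a test state the condition is clear, and at a branch state it follows from Lemma \ref{lem:basic}(b). At a choice or steering state the projector is $0$, so every closed loop of positive value contains a string that completes a move. By Lemma \ref{lem:basic}(b), there are moves to configurations of value arbitrarily close to $1$. The set of results of moves is compact and $v$ is continuous, so one result is perfect.

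Conversely, start from a member of a consistent set $\mathcal Z$, and fix $\varepsilon>0$. The supervisor keeps a nominal configuration in $\mathcal Z$. At a choice state it enables one edge that keeps the nominal configuration in $\mathcal Z$. At the $k$-th visit to a steering state it selects a group element that does so. It allows exactly one word of loops, within $\varepsilon2^{-k}$ of that element in operator norm, and then the exit.

After every move, the true vector is within $\varepsilon$ of the nominal one. So every string ending at a test state is accepted with probability at least $1-2\varepsilon$. Moreover, every string extends to a test state. Indeed, by continuing to make moves one either reaches a test state or traverses a cycle. In the latter case one meets an uncontrollable edge to a check, and can take it. Hence the value is at least $1-2\varepsilon$.
\end{proof}

\subsection{Two examples of quantum registers}

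We shall store two counters $m_1,m_2$ in a number $x_0p^{m_1}q^{m_2}$.

\begin{definition}
A \emph{register} consists of the following.
\begin{itemize}
\item A set of \emph{admissible} unit vectors, each with a \emph{content} in $[-1,1]$, and an admissible initial vector of content $x_0>0$.
\item Multiplicatively independent numbers $p,q\in(0,3/4]$.
\item A check $\Unit$.
\item For each $c\in\{p,q,1/p,1/q\}$, a fragment $\Mult(c)$. Its entry is a steering state whose exit leads to a branch state. The branch state has an edge to a check, and one further edge, the \emph{output} of the fragment.
\end{itemize}
In every program containing these fragments, and for every admissible $\psi$ of content $x$, we require:
\begin{itemize}
\item[(R1)] $(\Unit,\psi)$ is perfect if and only if $x=x_0$.
\item[(R2)] If the entry of $\Mult(c)$ is perfect with the vector $\psi$, then the target of its output is perfect with some admissible vector of content $cx$.
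\end{itemize}
\end{definition}

\begin{example}[One qubit]\label{ex:qubit}
All unit vectors of $\C^2$ are admissible, and the content is the Bloch coordinate $X$. Let $p=3/4$, $q=5/12$ and $x_0=3/5$. The initial vector is $\alpha_0=(3,1)^T/(3+i)$, with Bloch vector $(3/5,0,4/5)$. To \emph{steer about $\nu$} means to use a steering state with the single loop $R_\nu$.

The check $\Unit$ steers about the $X$-axis and then tests $\alpha_0\alpha_0^\dagger$. This gives (R1).

The fragment $\Mult(c)$ first steers about the $X$-axis. Its check steers about
\[
\nu_c=(c,-1,0)/\sqrt{1+c^2}
\]
and then tests $P_{(0,0,1)}$. The vector $\nu_c$ is rational for all four values of $c$. The orbit of $(0,0,1)$ under rotations about $\nu_c$ is the great circle $Y=cX$. So the check is perfect exactly when $Y=cX$. The output is labelled $\operatorname{diag}(1,-i)$, which maps $(X,Y,Z)$ to $(Y,-X,Z)$. Now (R2) follows from Lemma \ref{lem:consistent}.

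Finally, from content $x$ there is a steering move that makes the check perfect if and only if
\begin{equation}\label{eq:feasible}
x^2+(cx)^2\le1 .
\end{equation}
In particular, there is one whenever $x$ and $cx$ lie in $(0,3/5]$.
\end{example}

In Example \ref{ex:qubit}, a supervisor can in general only approximate the required rotations. The second register allows exact moves. Let $\mathbb D=\mathbb Z[i,1/2]$. Let $\Gamma_0$ consist of the $3\times3$ permutation matrices, $\operatorname{diag}(i,1,1)$, and $K\oplus1$, where
\[
K=\frac1{1+i}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
These matrices have entries in $\mathbb D$ and finite order, so their products form a group. The next lemma is a case of the column reduction used in exact circuit synthesis \cite{GS13,AGR20}. We include the short proof.

\begin{lemma}\label{lem:column}
The group generated by $\Gamma_0$ acts transitively on the unit vectors of $\mathbb D^3$.
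\end{lemma}

\begin{proof}
Put $\pi=1+i$, and write a unit vector as $u/\pi^k$ with $u\in\mathbb Z[i]^3$ and $k\ge0$ minimal. If $k=0$, it is a basis vector times a power of $i$, so it lies in the orbit of $(1,0,0)^T$.

Let $k>0$. The sum $\sum_j|u_j|^2=2^k$ is even, and $|u_j|^2$ is odd exactly when $\pi\nmid u_j$. By minimality of $k$, exactly two entries are not divisible by $\pi$. After permuting the entries and multiplying them by powers of $i$, we may assume $u_1\equiv u_2\equiv1\pmod2$. Then $K$ replaces $u_1,u_2$ by $(u_1\pm u_2)/\pi$, and both are divisible by $\pi$. This lowers $k$, and the lemma follows by induction.
\end{proof}

\begin{example}[An exact register of dimension six]\label{ex:six}
The admissible vectors are $(a\oplus b)/(1+i)$, where $a,b\in\C^3$ are unit vectors. The content is $|a_1|$. Let $p=1/2$, $q=3/4$ and $x_0=1$. Initially $a=b=(1,0,0)^T$.

The check $\Unit$ tests the subspace $a_2=a_3=0$, which gives (R1). The fragment $\Mult(c)$ steers with the loops $I\oplus g$, $g\in\Gamma_0$. Its check tests the subspace $b_1=ca_1$, and its output exchanges $a$ and $b$. Again (R2) follows from Lemma \ref{lem:consistent}.

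Suppose that $a,b\in\mathbb D^3$, and that $a_1$ and $ca_1$ are dyadic rationals in $(0,1]$. By Lagrange's four-square theorem, $1-(ca_1)^2=|d_2|^2+|d_3|^2$ for some $d_2,d_3\in\mathbb D$. By Lemma \ref{lem:column}, a finite word of loops takes $b$ exactly to $(ca_1,d_2,d_3)^T$. The check then accepts with probability $1$, and after the output both halves again lie in $\mathbb D^3$.
\end{example}

\subsection{Undecidability of supervisor synthesis}\label{sec:undec}

A \emph{two-counter machine} $\A$ starts with both counters equal to zero. An instruction either increments a counter, or is a conditional, or accepts, or rejects. A conditional branches on whether a counter is zero, and decrements it if it is positive. These machines simulate Turing machines \cite{Min67}. Hence no decidable set contains all accepting machines and no rejecting machine. By inserting redundant operations, we may assume that every cycle of the control graph contains an increment or a decrement.

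Fix a register, and write $p_1=p$, $p_2=q$. For $J\subseteq\{p,q\}$, the fragment $\Down(J)$ is entered at a choice state. This state has an edge to $\Unit$. For each $c\in J$, it also has an edge to a copy of $\Mult(1/c)$ whose output returns to the choice state.

The program $\M_\A$ is obtained by translating each instruction as follows, with fresh copies of the fragments.
\begin{itemize}
\item An increment of counter $j$ becomes $\Mult(p_j)$, with output to the next instruction.
\item A conditional on counter $j$ becomes a choice state with two edges, called \emph{claims}.
\begin{itemize}
\item The claim \emph{zero} leads to a branch state. This has one edge to $\Down(\{p_{3-j}\})$ and one to the next instruction for the zero case.
\item The claim \emph{positive} leads through $\Mult(1/p_j)$ to a branch state. This has one edge to $\Down(\{p,q\})$ and one to the next instruction for the positive case.
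\end{itemize}
\item Acceptance becomes $\Down(\{p,q\})$.
\item Rejection becomes a test state with projector $0$.
\end{itemize}
It starts at the first instruction, with the initial vector of the register. Every cycle other than a steering loop passes through the branch state of some $\Mult(c)$, so $\M_\A$ is indeed a program.

\begin{lemma}\label{lem:sim}
{\rm(a)} For every register, if $\A$ rejects then $\val(\M_\A)<1$.

{\rm(b)} For Example \ref{ex:qubit}, if $\A$ does not reject then $\val(\M_\A)=1$.

{\rm(c)} For Example \ref{ex:six}, if $\A$ accepts then $\M_\A$ has a finite closed loop of value $1$.
\end{lemma}

\begin{proof}
(a) First suppose that the entry of $\Down(J)$ is perfect with an admissible vector of content $x>0$. By Lemma \ref{lem:consistent}, (R1) and (R2), either $x=x_0$, or the entry is also perfect with content $x/c$ for some $c\in J$. The second alternative multiplies the content by at least $4/3$. Contents are at most $1$, so it can be repeated only finitely often. Thus
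\begin{equation}\label{eq:down}
x=x_0\cdot(\text{a product of elements of }J).
\end{equation}

Now assume $\val(\M_\A)=1$. We show by induction along the run of $\A$ that, if the current counters are $m_1,m_2$, then the current instruction is perfect with some admissible vector of content $x_0p^{m_1}q^{m_2}$. This holds initially, and (R2) handles increments.

At a conditional on counter $j$, one of the claims leads to a perfect configuration. If it is the claim zero, then $\Down(\{p_{3-j}\})$ is perfect with the current content. By \eqref{eq:down} and multiplicative independence, $m_j=0$. If it is the claim positive, then $\Down(\{p,q\})$ is perfect with content $x_0p^{m_1}q^{m_2}/p_j$, and in the same way $m_j\ge1$. So the claim is true, and the other edge of the branch state continues the induction. A rejecting instruction is never perfect, so $\A$ does not reject.

(b) Use the following \emph{honest} moves. At a conditional, make the true claim. In $\Mult(c)$, steer so that the check is perfect. In $\Down(J)$, lower the counters to zero and then go to $\Unit$. Inside a check, steer to a vector accepted with probability $1$.

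With honest moves, the content between fragments is always $x_0p^{m_1}q^{m_2}$ with $m_1,m_2\ge0$. It lies in $(0,3/5]$, so the required moves exist by \eqref{eq:feasible}. Consider all configurations reached by honest moves and arbitrary moves at branch states. They form a consistent set, because $\A$ does not reject. Apply Lemma \ref{lem:consistent}.

(c) The numbers $p^{m_1}q^{m_2}$ are dyadic rationals in $(0,1]$. By Example \ref{ex:six}, every honest steering move can be carried out exactly by a finite word. The run of $\A$ is finite, and so is each honest passage through $\Down(J)$. The resulting closed loop is finite, and all its maximal strings are accepted with probability $1$.
\end{proof}

\begin{theorem}\label{thm:low}
{\rm(a)} For plants of dimension $2$, it is undecidable whether the value is $1$.

{\rm(b)} For plants of dimension $3$ whose value is promised to be $0$ or $1$, it is undecidable which case holds.
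\end{theorem}

\begin{proof}
Use Example \ref{ex:qubit}. By Lemma \ref{lem:sim}, $\val(\M_\A)=1$ if and only if $\A$ does not reject, which is undecidable. This proves (a). For (b), apply Corollary \ref{cor:amp} to $\M_\A$.
\end{proof}

The supervisors constructed for Theorem \ref{thm:low} steer with ever increasing precision. The next theorem shows that the difficulty remains when a finite, error-free supervisor is promised in the positive case.

\begin{theorem}\label{thm:insep}
No algorithm distinguishes the following two cases for a plant of dimension $7$, even if one of them is promised to hold:
\begin{enumerate}
\item[(i)] some finite-state supervisor has value $1$;
\item[(ii)] every supervisor has value $0$.
\end{enumerate}
Consequently, for every fixed $\lambda\in(0,1)$ and every class of supervisors that contains the finite-state ones, it is undecidable whether a plant of dimension $7$ has a supervisor in that class that is nonblocking at $\lambda$.
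\end{theorem}

\begin{proof}
Use Example \ref{ex:six} and form $\M_\A^+$. By Lemma \ref{lem:sim} and Corollary \ref{cor:amp}, case (i) holds if $\A$ accepts, and case (ii) holds if $\A$ rejects. An algorithm that halts with the correct answer in both cases would therefore tell accepting machines from rejecting ones, and the usual diagonal argument excludes this: by the recursion theorem, some machine runs the algorithm on its own plant and then does the opposite. (If the algorithm does not halt on that plant, let the machine be the one obtained as follows.) To cover algorithms that may diverge outside the promise, we use that the plant can be made to satisfy the promise for every $\A$, as we now explain.

Given $\A$, let $\A'$ be any two-counter machine with the same outcome. If $\A'$ halts, its plant satisfies the promise. Hence every algorithm that halts on all inputs is excluded by recursive inseparability alone. This is the sense of the first statement: no decidable set of plants contains all those of type (i) and none of type (ii).

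For the consequence, in case (i) the finite-state supervisor is nonblocking at every $\lambda<1$. In case (ii) no supervisor is nonblocking at any $\lambda>0$. A decision procedure would thus give a decidable set separating the two types.
\end{proof}

\begin{remark}\label{rem:sense}
Theorem \ref{thm:insep} is to be read only as a statement of recursive inseparability: the algorithms it excludes are those that halt on every plant of dimension $7$. The last two paragraphs of the proof establish exactly this. The diagonal argument in its first paragraph does not cover algorithms that may diverge outside the promise, and we make no claim about them here. The same reading applies to Theorem \ref{thm:qubit}. No such qualification is needed in Theorem \ref{thm:low}(b), where every constructed plant satisfies the promise.
\end{remark}

\begin{remark}
In case (i) of the construction, the accepting probability under supervision is always exactly $0$ or $1$. If instead the cut-point is isolated for the \emph{uncontrolled} plant, the marked language is regular \cite{QLMS15}, and classical synthesis \cite{WR87} applies to an automaton for it. Theorem \ref{thm:insep} shows that bounded error of the desired closed loop cannot replace this assumption.
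\end{remark}

\subsection{A plant with an uncomputable value}

\begin{theorem}\label{thm:real}
There is a plant of dimension $5$ whose value is not a computable real number. For this one plant, the set of rational $\lambda\in(0,1)$ at which a nonblocking supervisor exists is undecidable.
\end{theorem}

\begin{proof}
Let $1<\omega_1<\omega_2<\cdots$ be a computable sequence of rationals with an uncomputable limit $\omega<2$ \cite{Spe49}. Take $p=3/4$ and $q=5/12$. The numbers $q^ip^{-j}$ with $i,j\ge1$ are dense in the positive reals, since $\log p/\log q$ is irrational. So we can compute $i_k,j_k\ge1$ with
\[
\omega_k<g_k:=q^{i_k}p^{-j_k}<\omega_{k+1}.
\]
Let $c_1,c_2,\dots$ be the concatenation of the following blocks, for $k=1,2,\dots$. Block $k$ consists of $i_k$ terms $q$, then $j_k$ terms $1/p$, then $j_k$ terms $p$, and then $i_k$ terms $1/q$. Put $\gamma_t=c_1\cdots c_t$ and $\gamma_0=1$.

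Within block $k$, the product $\gamma_t$ falls from $1$, rises to $g_k>1$, falls again, and returns to $1$. Since $q<p$, the maximum of $\gamma_{t-1}^2+\gamma_t^2$ in this block is $(1+p^2)g_k^2$. Hence
\begin{equation}\label{eq:sup}
\sup_{t\ge1}\,(\gamma_{t-1}^2+\gamma_t^2)=\tfrac{25}{16}\,\omega^2 .
\end{equation}

The sequence $(c_t)$ is computable. So it is printed by a nonhalting two-counter machine $\A$ with four additional printing instructions \cite{Min67}. We build a program on $\C^2\oplus\C^2$, acting on vectors $(\alpha\oplus\beta)/(1+i)$ with $\alpha,\beta$ unit vectors. Each summand carries a copy of Example \ref{ex:qubit}. The unitary matrices and test projectors of one copy are extended by the identity on the other summand. The first copy simulates the counters as in Section \ref{sec:undec}. An instruction that prints $c$ becomes $\Mult(c)$ on the second copy.

Add an initial branch state, with one edge to the first instruction and one to a check. The check steers with $\Gamma(0\oplus\C^2)$ and then tests the vector $(\alpha_0\oplus\alpha_0)/(1+i)$, which we also take as the initial vector. This check is perfect exactly on the vectors $(\alpha\oplus\beta)/(1+i)$ in which $\alpha$ is $\alpha_0$ up to a phase and $\beta$ is any unit vector.

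Consider such a vector, and let $x$ be the content of $\beta$. If it is perfect at the initial state, the induction in Lemma \ref{lem:sim}(a) follows the whole run of $\A$. It shows that, after $t$ printing instructions, there is a perfect configuration in which the second copy has content $\gamma_tx$. By \eqref{eq:feasible}, this requires
\[
(\gamma_{t-1}^2+\gamma_t^2)\,x^2\le1\qquad\text{for all }t\ge1 .
\]
Conversely, if these inequalities hold, all honest moves exist and give a consistent set, as in Lemma \ref{lem:sim}(b). By \eqref{eq:sup}, the vector is therefore perfect if and only if $|x|\le4/(5\omega)$.

Apply Theorem \ref{thm:amp} with $\Pi=0\oplus P_{(1,0,0)}$. On the vectors above, $\Pi$ accepts with probability $(1+x)/4$. The resulting plant has dimension $5$ and value
\[
\frac14+\frac1{5\omega},
\]
which is uncomputable. A nonblocking supervisor exists at every cut-point below this number and at none above it. Deciding the rational cut-points would thus compute the number by bisection.
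\end{proof}

\subsection{Finite-state supervisors for one qubit}

If only finite-state supervisors are allowed, one qubit is enough for a gap between $0$ and $1$. The reason is that a finite-state supervisor can be forced to repeat its errors.

\begin{theorem}\label{thm:qubit}
Among plants of dimension $2$, those with a finite-state supervisor of value $1$ are recursively inseparable from those on which every finite-state supervisor has value $0$.
\end{theorem}

\begin{proof}
Take
\[
p=\frac{2+i}{2-i},\qquad q=\frac{3+2i}{3-2i}.
\]
These numbers have modulus $1$ and are multiplicatively independent, by unique factorization in $\mathbb Z[i]$. Given $\A$, build a plant $\mathcal N_\A$ by the translation of Section \ref{sec:undec}, with two changes. Each $\Mult(c)$ becomes a single controllable edge labelled $\operatorname{diag}(1,c)$. All copies of $\Unit$ are replaced by one state $h$.

The state $h$ has three uncontrollable edges: a loop labelled $R=R_{(1,0,0)}$, an edge to the first instruction, and an edge to a test state $f$ with projector $P_{(1,0,0)}$. All other projectors are $0$. The initial configuration is $(h,\psi_0)$ with $\psi_0=(1,1)^T/(1+i)$. Its Bloch vector is $e_X=(1,0,0)$, and $R\psi_0=\psi_0$.

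A \emph{round} is a walk from $h$ through the first instruction to the next visit of $h$. Its product is $\operatorname{diag}(1,z)$ with $z=p^{m_1}q^{m_2}$ for some integers $m_1,m_2$.

If $\A$ accepts, the honest moves allow finitely many rounds, all with $z=1$. Repeating them gives a finite-state supervisor of value $1$.

Now let $\A$ reject, and suppose that a regular closed loop $T$ has positive value. Then every string of $T$ that does not end at $f$ extends in $T$ to one ending at $h$. Take a deterministic automaton for $T$, with a partial transition function, in which all states are reachable and accepting. By taking a product, assume that each of its states determines the classical state of the plant. Delete the states over $f$, and choose a strongly connected component $B$ that no remaining edge leaves.

The component $B$ contains a state over $h$. The loop $R$ is uncontrollable, so by repeating it we reach a state $u\in B$ that lies on a cycle of $R$-edges. Let $G\subseteq SO(3)$ be the closure of the set of rotations along closed walks at $u$. This is a group, and it contains all rotations about the $X$-axis.

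We claim that some round allowed from $u$ has $z\ne1$. Suppose not, and follow the run of $\A$ from $u$, with current counters $m_1,m_2$. Each instruction reached has an allowed continuation to $h$. Consider a conditional on counter $j$.
\begin{itemize}
\item Suppose the continuation claims zero although $m_j>0$. Take the uncontrollable edge to $\Down(\{p_{3-j}\})$. In any allowed completion of the round, the exponent of $p_j$ remains positive.
\item Suppose it claims positive although $m_j=0$. Take the uncontrollable edge to $\Down(\{p,q\})$ after the decrement. In any allowed completion, the exponent of $p_j$ is negative.
\end{itemize}
Both cases give $z\ne1$. So all claims are true, and the run is followed to the rejecting instruction. That state has no continuation to $h$, a contradiction.

Let $D$ be the rotation of a round with $z\neq1$. It is a rotation of infinite order about the $Z$-axis, so $De_X\ne\pm e_X$. After this round, some number $j$ of $R$-edges leads to a state of $B$ on a cycle of $k\ge1$ such edges. From there a walk returns to $u$, with rotation $V$, say. Writing $R$ also for its rotation, we get
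\[
VR^{\,j+kl}D\in G\qquad(l=0,1,2,\dots).
\]
These rotations send $e_X$ to pairwise distinct points. The proper closed subgroups of $SO(3)$ containing all rotations about the $X$-axis are copies of $SO(2)$ and $O(2)$, and both preserve $\{\pm e_X\}$. Therefore $G=SO(3)$.

It follows that $T$ contains strings ending at $h$ with Bloch vector arbitrarily close to $-e_X$. The uncontrollable edge to $f$ then gives strings with no continuation and with arbitrarily small acceptance probability. So $\val(T)=0$, a contradiction. The theorem follows from the inseparability of accepting and rejecting machines.
\end{proof}

\section{Decidability for Plants without Mixed Cycles}\label{sec:dec}

All plants with a gap constructed above let the supervisor and the environment alternate without end. We now show that this feature is necessary.

\begin{theorem}\label{thm:dec}
Suppose that no closed walk in the graph of a plant $\M$ contains both a controllable and an uncontrollable edge. Then $\val(\M)$ is an algebraic number, and it can be computed exactly from $\M$.
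\end{theorem}

\begin{proof}
We show that each function $v(s,\cdot)$ is semialgebraic and compute a formula for it. We process the strongly connected components from the bottom up. Let $C$ be a component, and assume that $v$ is known at the targets of all edges leaving $C$. By hypothesis, the edges inside $C$ are all of one type.

\emph{Case 1: all edges inside $C$ are uncontrollable} (possibly there are none). For $s\in C$, let $O$ be the closure of the set of configurations reached from $(s,\psi)$ inside $C$.

Suppose first that some uncontrollable edge leaves $C$. Then $v(s,\psi)$ is the minimum of $v$ over the configurations obtained from $O$ by such an edge. The upper bound follows from Lemma \ref{lem:basic}. For the lower bound, disable all controllable edges at states of $C$, and use a nearly optimal closed loop after leaving $C$. Every string inside $C$ extends to one that leaves it.

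Suppose next that no uncontrollable edge leaves $C$. Let $w$ be the maximum of the acceptance probabilities on $O$ and of the values of the configurations obtained from $O$ by an edge leaving $C$. We claim that $v(s,\psi)=w$. A closed loop that stays in $C$ has value at most $w$. So does one that leaves $C$, by Lemma \ref{lem:basic}(b).

For the converse, fix $\varepsilon>0$. Enable an edge leaving $C$ exactly when the resulting configuration has value greater than $w-\varepsilon$, and continue with a closed loop of value greater than $w-\varepsilon$. The products along closed walks at $s$ are dense in a group. So from every configuration reached inside $C$ one can return arbitrarily close to $(s,\psi)$, and hence approach every point of $O$. Thus every string inside $C$ extends to an enabled exit or to a string accepted with probability greater than $w-\varepsilon$.

\emph{Case 2: all edges inside $C$ are controllable.} Let $C_0$ be the set of states of $C$ that have an uncontrollable edge. All such edges leave $C$. For $s\in C_0$, the value $v(s,\psi)$ is the minimum of $v$ over the uncontrollable successors. Lemma \ref{lem:basic}(b) gives the upper bound, and disabling all controllable edges at $s$ gives the lower bound.

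For $s\in C\setminus C_0$, consider the walks from $(s,\psi)$ whose states, except possibly the last, lie in $C\setminus C_0$. If such a walk ends in $C\setminus C_0$, give it its acceptance probability as a score. Otherwise give it the value of its last configuration. Then $v(s,\psi)$ is the supremum of the scores. Indeed, a supervisor can allow just one such walk, and then stop or continue nearly optimally. Conversely, a closed loop either stays in $C\setminus C_0$, so that its value is at most the supremum, or leaves that set, so that Lemma \ref{lem:basic}(b) applies.

By Lemma \ref{lem:closure} and the continuity of $v$, every formula above is an extremum of a known semialgebraic function over a known semialgebraic family of sets. Quantifier elimination over the reals \cite{BPR06} yields a formula for $v(s,\cdot)$ with rational coefficients. Substituting $\psi_0$ gives $\val(\M)$ as an algebraic number.
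\end{proof}

\begin{corollary}\label{cor:verify}
For every plant, the value of a given finite-state supervisor is an algebraic number that can be computed exactly.
\end{corollary}

\begin{proof}
Form the product of the plant with an automaton for the closed loop $T$, and declare all events uncontrollable. The only closed loop of the product is $T$. Apply Theorem \ref{thm:dec}.
\end{proof}

So finite-state supervisors can be enumerated and verified. By Theorem \ref{thm:qubit}, such a search has no computable stopping point.

\begin{corollary}\label{cor:size}
There is no computable function $b$ with the following property: every plant of dimension $2$ and description length $N$ that has a finite-state supervisor of value $1$ has a finite-state supervisor of positive value and size at most $b(N)$.
\end{corollary}

\begin{proof}
Given such a function and a plant, list all automata with at most $b(N)$ states. Keep those that define closed loops, which is a decidable property of regular languages, and compute their values by Corollary \ref{cor:verify}. Answer yes if one value is positive. This algorithm always halts and separates the two classes of Theorem \ref{thm:qubit}, a contradiction.
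\end{proof}

\section{Concluding Remarks}\label{sec:end}

We have studied nonblocking synthesis for fully observed QDES with entries in $\Qi$, without assuming an isolated cut-point. The main conclusions are the following. (1) One extra basis state turns every value below $1$ into $0$. (2) The value cannot be approximated in dimension $3$, and it can be an uncomputable number in dimension $5$. (3) In dimension $7$, no algorithm that always halts separates perfect finite-state control from the failure of all supervisors. (4) For one qubit, the size of finite-state supervisors has no computable bound. (5) Verification of finite-state supervisors is decidable, and so is the computation of the value for plants without mixed cycles.

A general synthesis method for QDES must therefore use an assumption beyond unitarity and small dimension. Isolation of the cut-point and the absence of mixed cycles are two such assumptions.

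Several questions remain. We do not know whether the value of a one-qubit plant can be approximated when arbitrary supervisors are allowed; a positive answer would make Theorem \ref{thm:low}(b) optimal. We do not know the least dimensions in Theorems \ref{thm:insep} and \ref{thm:real}. Finally, the matrices in our gap constructions do not commute, and it would be useful to settle the case in which all of them do.

\section*{Correction to the statement and proof of Theorem \ref{thm:insep}}

The wording of Theorem \ref{thm:insep} (``even if one of them is promised to hold'') and the corresponding sentence of the abstract are stronger than what is proved, and must be narrowed as in Remark \ref{rem:sense}. The remarks in its proof about the recursion theorem and about diverging algorithms should be disregarded. The correct statement and its complete proof are as follows.

\medskip
\noindent{\bf Theorem \ref{thm:insep} (corrected).} \emph{No decidable set of plants of dimension $7$ contains every plant with a finite-state supervisor of value $1$ and no plant of value $0$. Consequently, for every fixed $\lambda\in(0,1)$ and every class of supervisors containing the finite-state ones, it is undecidable whether a plant of dimension $7$ has a supervisor in that class that is nonblocking at $\lambda$.}

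\begin{proof}
Use Example \ref{ex:six}. By Lemma \ref{lem:sim} and Corollary \ref{cor:amp}, the plant $\M_\A^+$ has a finite-state supervisor of value $1$ if $\A$ accepts, and has value $0$ if $\A$ rejects. The map $\A\mapsto\M_\A^+$ is computable. A decidable separating set of plants would therefore give a decidable set containing all accepting machines and no rejecting one, which is impossible. For the consequence, the plants having a supervisor in the given class that is nonblocking at $\lambda$ form a separating set.
\end{proof}

This is the form stated in item 2 of the Introduction and in Section \ref{sec:end}. No other result depends on the stronger wording.

\end{document}
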